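# Exact worst-case False Discovery Rate of the iterated plug-in method for independent tests

Claude

*Autonomous unpublished manuscript*

*Il False Discovery Rate nel caso peggiore del metodo plug-in iterato per test indipendenti*

**Riassunto:** Per test indipendenti si determina l'estremo superiore del False Discovery Rate (FDR) del metodo plug-in iterato, per ogni numero di passi. La maggiorazione vale per qualsiasi numero di test. Sotto ipotesi aggiuntive, essa vale asintoticamente anche per successioni α-mixing.

**Abstract:** The iterated plug-in method repeats the Benjamini–Hochberg procedure, each time estimating the proportion of false nulls by the proportion just rejected. For independent tests at nominal level $\rho$, we prove that the supremum of its FDR after $k\ge2$ steps is exactly $c_k\rho/\{(1-\rho)^2+c_k\rho\}$, where $c_k=4\cos^2\{\pi/(k+1)\}$. The upper bound holds for every number of tests and all alternatives. With further assumptions, it also holds asymptotically for α-mixing sequences.

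**Keywords:** Multiple Hypothesis Testing, False Discovery Rate, Iterative Estimator, Least Favourable Configuration

## 1. Introduction

The procedure of Benjamini and Hochberg (1995) is conservative when many null hypotheses are false. To recover the lost power, Farcomeni (2004) proposed to estimate the proportion of false nulls by the proportion of rejections, to test again using this estimate, and to repeat until nothing changes. In his simulations the FDR stayed below the nominal level $\rho$. We ask how much FDR each repetition can cost.

For independent tests we give the exact answer for every number of steps. When $\rho$ is small, the worst-case FDR after $2,3,4,5,\dots$ steps is close to
$$\rho,\quad 2\rho,\quad \tfrac{3+\sqrt5}{2}\,\rho,\quad 3\rho,\quad\dots$$
At convergence it equals $4\rho/(1+\rho)^2$. Thus the iteration does not control the FDR at its nominal level, and the formula gives the best correction that does not depend on the number of tests. For two steps it sharpens the bound of Benjamini, Krieger and Yekutieli (2006). For three or more steps we know of no earlier finite-sample analysis of this method. We also study the limit of the FDR under α-mixing, the setting in which the iteration was proposed.

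## 2. Background

There are $m$ hypotheses with p-values $p_1,\dots,p_m$. Of these, $m_0$ are true nulls and $m_1$ are false, and $a=m_1/m$. For $\lambda\in[0,1]$ put
$$R(\lambda)=\max\{r\in\{0,\dots,m\}:\ \#\{i:p_i\le\lambda r/m\}\ge r\}.$$
The Benjamini–Hochberg procedure BH($\lambda$) rejects the hypotheses with $p_i\le\lambda R(\lambda)/m$. There are exactly $R(\lambda)$ of them, and the rejection set grows with $\lambda$.

Fix $\rho\in(0,1)$. The plug-in method with estimator $\widehat a$ is BH at level $\rho/(1-\widehat a)$. Every level of at least 1 rejects everything, so we may truncate at 1. Starting from $\widehat a=0$, the iteration is
$$L_1=\rho,\qquad R_j=R(L_j),\qquad L_{j+1}=\min\Big\{1,\frac{\rho}{1-R_j/m}\Big\},\tag{1}$$
with $\rho/0=\infty$. Both sequences are nondecreasing, and they are constant from $j=m+1$ on. The *$k$-step method* is BH($L_k$), and $k=\infty$ means running to convergence. Let $\Gamma_k$ be its number of false rejections divided by $\max(R_k,1)$, and let $\mathrm{FDR}_k=E[\Gamma_k]$.

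Our finite-sample results use the following assumption.

**(I)** The null p-values satisfy $\Pr(p_i\le t)\le t$ for all $t\ge 0$. They are independent of each other and of the vector of non-null p-values, whose distribution is arbitrary.

The case $k=\infty$ is the proposal of Farcomeni (2004); see also Farcomeni (2006). The case $k=2$ is the two-stage procedure of Benjamini, Krieger and Yekutieli (2006). They proved $\mathrm{FDR}_2\le\rho/(1-\rho)$ under independence, and so use $\rho=q/(1+q)$ for a target level $q$. Ignatiadis, Wang and Ramdas (2026) give small uniform improvements of that procedure. One of them, called TST+, gains a factor $1+q/m$ in the level.

Other multi-stage results concern rules with different constants from (1). Neuvial (2008) studies the fixed points of such rules asymptotically. Gavrilov, Benjamini and Sarkar (2009) prove FDR control for a step-down rule under independence.

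## 3. Worst-Case FDR of the Iterated Plug-in Method Under Independence

Let $c_k=4\cos^2\{\pi/(k+1)\}$ and $c_\infty=4$, and define
$$\Phi_k(\rho)=\frac{c_k\,\rho}{(1-\rho)^2+c_k\,\rho}.$$

**Theorem 1** *Let $\rho\in(0,1)$ and $2\le k\le\infty$.*

*(a) For every $m$ and every distribution satisfying (I), $\mathrm{FDR}_k\le\Phi_k(\rho)$.*

*(b) The supremum of $\mathrm{FDR}_k$ over all $m$, all $m_0$ and all such distributions equals $\Phi_k(\rho)$.*

In particular,
$$\Phi_2(\rho)=\frac{\rho}{1-\rho+\rho^2},\qquad \Phi_3(\rho)=\frac{2\rho}{1+\rho^2},\qquad \Phi_\infty(\rho)=\frac{4\rho}{(1+\rho)^2}.$$

The worst case is a chain reaction. False rejections raise $\widehat a$, which raises the level and causes more false rejections. For finite $k$, large $m$ and strong signals, $\Phi_k(\rho)$ is the largest proportion of true nulls for which this feedback drives the level to 1 within $k$ steps. The mechanism resembles the failure of a bundle of threads sharing a load (Daniels, 1945).

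Since $\Phi_k$ is strictly increasing, Theorem 1 also settles the calibration. For $q\in(0,1)$, let $\rho_k(q)$ be the root in $(0,1)$ of $(1-\rho)^2/\rho=c_k(1-q)/q$. Then *the $k$-step method controls the FDR at level $q$ under (I), for all $m$, if and only if $\rho\le\rho_k(q)$.*

Table 1: *Worst-case FDR at nominal level 0.05, and largest nominal level (rounded down) that guarantees FDR ≤ 0.05*

| $k$ | 2 | 3 | 4 | 5 | 10 | ∞ |
|---|---|---|---|---|---|---|
| $c_k$ | 1 | 2 | 2.618 | 3 | 3.683 | 4 |
| $\Phi_k(0.05)$ | 0.0525 | 0.0998 | 0.1267 | 0.1425 | 0.1694 | 0.1814 |
| $\rho_k(0.05)$ | 0.0477 | 0.0250 | 0.0193 | 0.0169 | 0.0138 | 0.0128 |

Note that $\rho_2(q)=\{1+\rho_2(q)^2\}\,q/(1+q)$. The customary two-stage level can therefore be raised by a factor that is small but does not tend to 1 as $m$ grows. TST+ is a weighted BH procedure whose individual levels are at most $1+q/m$ times the customary second-stage level. Hence the two-step method at $\rho_2(q)$ rejects everything that TST+ rejects once $m\ge q/\rho_2(q)^2$. For $q=0.05$ this means $m\ge22$.

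## 4. Asymptotic FDR of the Iterated Plug-in Method Under Dependence

In this section $a$ denotes the limit of $m_1/m$. Define
$$\phi(\lambda)=\min\Big\{1,\ \rho+\frac{\rho a}{(1-a)(1-\lambda)}\Big\},\qquad \ell_1=\rho,\quad \ell_{j+1}=\phi(\ell_j),\quad \ell_\infty=\lim_j\ell_j,$$
with $\phi(1)=1$. The p-values are called PRDS if $\Pr(p\in D\mid p_i=t)$ is nondecreasing in $t$ for every true null $i$ and every increasing set $D$ (Benjamini and Yekutieli, 2001).

**Theorem 2** *Let $\{p_i\}$ have α-mixing coefficients $\alpha(n)\to0$, let the null p-values be uniform, and let $m_1/m\to a\in(0,1)$. Let $2\le k\le\infty$. If $k=\infty$, assume $1-a\ne\Phi_\infty(\rho)$.*

*(a) Suppose either that $p_1,\dots,p_m$ are PRDS for every $m$, or that the non-null p-values share a distribution function $F$ with $(1-a)t+aF(t)>t/\rho$ for some $t\in(0,1)$. Then*
$$\limsup_{m\to\infty}\mathrm{FDR}_k\le(1-a)\ell_k\le\Phi_k(\rho).$$

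*(b) If all non-null p-values are at most $\rho a/2$, then $\mathrm{FDR}_k\to(1-a)\ell_k$. This limit exceeds $\rho$ whenever $a<1-\rho$.*

For $\rho=0.05$ and $k=\infty$, the limit in (b) is 0.053 at $a=0.5$, 0.073 at $a=0.8$, and 0.18 at $a=0.82$. The excess is thus slight unless most hypotheses are false, and a simulation can easily miss it. We do not determine the finite-sample worst case under dependence.

## 5. Proofs

We first reduce the problem to the expected level in one reference model. In that model we find a martingale indexed by the BH level. It limits how fast the levels in (1) can grow, and a backward induction turns this limit into the constant $c_k$.

### 5.1 Reduction to a reference model

We allow a p-value to equal $+\infty$. For $1\le n\le m$, let $E_n$ denote expectation in the model $\mathcal M_n$ where $m-n$ p-values are 0, $n-1$ are independent uniforms, and one is $+\infty$. The next lemma extends to $k$ steps the leave-one-out argument of Benjamini, Krieger and Yekutieli (2006).

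**Lemma 1** *Under (I), if $m_0\ge1$ and $1\le k<\infty$, then $\mathrm{FDR}_k\le(1-a)\,E_{m_0}[L_k]$.*

*Proof.* The count $R(\lambda)$ is nondecreasing in $\lambda$ and nonincreasing in each p-value. By induction, $L_j$ and $R_j$ are nonincreasing in each p-value.

Fix a true null $i$. Let $R^0$ and $R^\infty$ be the function $R$ computed with $p_i$ replaced by $0$ and by $+\infty$. Let $\Lambda_j\le L_j$ be the levels (1) computed with $p_i$ replaced by $+\infty$. The definition of $R$ gives two facts.

(F1) If BH($\lambda$) does not reject $i$, then $R(\lambda)=R^\infty(\lambda)$.

(F2) BH($\lambda$) rejects $i$ if and only if $p_i\le\lambda R^0(\lambda)/m$, and then $R(\lambda)=R^0(\lambda)$.

Suppose that $i$ is first rejected at step $j\le k$. Applying (F1) to the earlier steps gives $L_j=\Lambda_j\le\Lambda_k\le L_k$. So BH($\Lambda_k$) rejects $i$, and (F2) yields
$$\frac{1_{\{i\text{ rejected at step }k\}}}{\max(R_k,1)}\le\frac{1_{\{p_i\le\Lambda_kR^0(\Lambda_k)/m\}}}{R^0(\Lambda_k)}.$$
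The pair $(\Lambda_k,R^0(\Lambda_k))$ is independent of $p_i$, so the right side has expectation at most $E[\Lambda_k]/m$. By monotonicity, $E[\Lambda_k]$ can only increase if we replace the non-null p-values by 0 and the other null p-values by independent uniforms. Thus $E[\Lambda_k]\le E_{m_0}[L_k]$. Now sum over the true nulls. ∎

### 5.2 A martingale indexed by the level

Martingales indexed by the p-value threshold are a familiar tool (Storey, Taylor and Siegmund, 2004). Here we need one that runs forward in $\lambda$.

**Lemma 2** *In $\mathcal M_n$ with $n<m$, put $W(\lambda)=\{m-R(\lambda)\}/R(\lambda)$. For $0\le\lambda\le\lambda'\le1$ with $\lambda<1$,*
$$E_n\big[W(\lambda')\mid R(l),\,l\le\lambda\big]\ \ge\ \frac{1-\lambda'}{1-\lambda}\,W(\lambda).$$

*Proof.* Assume $\lambda<\lambda'$. Write $z=m-n\ge1$, $M=m-1$, $s=\lambda/m$ and $s'=\lambda'/m$. Let $z\le r\le M$ and $h=M-r$.

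BH($\lambda$) rejects exactly the zeros and a given set of $r-z$ uniforms if and only if two independent events occur:

- those $r-z$ uniforms are at most $sr$;
- the order statistics of the other $h$ uniforms satisfy $U_{(d)}>s(r+d)$ for $d=1,\dots,h$.

For $h\ge1$ independent uniforms and $\theta\in[0,1]$, the probability that $U_{(d)}>\theta d/h$ for all $d$ is $1-\theta$ (Daniels, 1945; Simes, 1986). After conditioning on all $h$ values exceeding $sr$, this shows that the second event has probability $(1-sr)^{h-1}(1-sM)$. That expression is also correct for $h=0$. We obtain the known formula (see Finner and Roters, 2002)
$$\Pr\{R(\lambda)=r\}=P(r;M,s):=\binom{M-z}{r-z}(sr)^{r-z}(1-sr)^{M-r-1}(1-sM).$$

Given the rejection set, the rejected uniforms are independent and uniform on $[0,sr]$, and they are independent of the other uniforms. The path $(R(l))_{l\le\lambda}$ is a symmetric function of the former. The path $(R(l))_{l\ge\lambda}$ is determined by $r$ and the order statistics of the latter. So $R(\cdot)$ is a Markov process.

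The same description at $\lambda'$, after rescaling by $s'r'$, gives
$$\Pr\{R(\lambda)=r\mid R(\lambda')=r'\}=P\big(r;\,r',\,s/(s'r')\big).$$
By Bayes' formula, with $r'=r+d$,
$$\Pr\{R(\lambda')=r'\mid R(\lambda)=r\}=\binom hd\,r'(s'-s)\,\frac{(s'r'-sr)^{d-1}(1-s'r')^{h-d-1}}{(1-sr)^{h-1}}\;\kappa,\qquad \kappa=\frac{1-s'M}{1-sM}.$$
Multiply by $(M-r')/r'=(h-d)/r'$ and sum over $d$. Use $(h-d)\binom hd=h\binom{h-1}d$ and Abel's identity
$$\sum_{d=0}^{h-1}\binom{h-1}{d}\,u\,(u+ds')^{d-1}(w-u-ds')^{h-1-d}=w^{h-1},$$
with $u=(s'-s)r$ and $w=1-sr$. The result, which is trivial for $h=0$, is
$$E_n\Big[\frac{M-R(\lambda')}{R(\lambda')}\ \Big|\ R(\lambda)=r\Big]=\kappa\,\frac{M-r}{r}.$$
That is, $\{M-R(\lambda)\}/\{R(\lambda)(1-\lambda M/m)\}$ is a martingale. The lemma follows because
$$W=\frac mM\cdot\frac{M-R}{R}+\frac1M\qquad\text{and}\qquad\frac{1-\lambda'}{1-\lambda}\le\kappa\le1.\qquad∎$$

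### 5.3 The amplification factor

**Lemma 3** *Let $(\mathcal F_j)_{j\ge1}$ be a filtration, and let $0=x_1<x_2\le x_3\le\dots\le1$ be random variables with $x_{j+1}$ measurable with respect to $\mathcal F_j$. Suppose that for each $j\ge1$, on $\{x_{j+1}<1\}$,*
$$E\Big[1-\frac{x_{j+1}}{x_{j+2}}\ \Big|\ \mathcal F_j\Big]\le\frac{x_{j+1}-x_j}{1-x_j}.\tag{2}$$
*Then $E[x_k\mid\mathcal F_1]\le c_kx_2$ for every finite $k\ge2$.*

*Proof. Step 1: auxiliary functions on $[0,1)$.* Put $g_0\equiv1$ and $J_1\equiv1$. Let $n\ge1$, and suppose that $J_n$ is continuous and nondecreasing with $J_n(0)=1$. Then $y\mapsto1/(1-y)-1/J_n(y)$ is a continuous increasing bijection from $[0,1)$ to $[0,\infty)$. Let $g_n(x)$ be the preimage of $1/(1-x)$. The function $g_n$ is continuous and increasing, $x<g_n(x)<1$, and
$$J_n(g_n(x))=\frac{(1-x)\{1-g_n(x)\}}{g_n(x)-x}.\tag{3}$$
Define
$$J_{n+1}(x)=\frac{(1-x)\,g_n(x)}{g_n(x)-x},\tag{4}$$
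a relation that also holds for $n=0$. By (3), $J_{n+1}(x)=1+\frac{x}{1-x}J_n(g_n(x))$. So $J_{n+1}$ is continuous and nondecreasing with $J_{n+1}(0)=1$, and the construction continues.

*Step 2: backward induction.* We claim that for $n\ge0$ and $j\ge1$, on $\{x_j<1\}$,
$$E[x_{j+1+n}-x_j\mid\mathcal F_j]\le(1-x_j)\min\Big\{1,\frac{x_{j+1}-x_j}{g_n(x_j)-x_j}\Big\}.\tag{5}$$
For $n=0$ this is an equality. Assume it for $n-1$ and all $j$. If $0<x\le y$ and $x<g$, then
$$\min\Big\{1,\frac{y-x}{g-x}\Big\}\le\frac{1-x/y}{1-x/g},$$
as one sees by treating $y\le g$ and $y>g$ separately. Combining this with (4) and the induction hypothesis at $j+1$, we get on $\{x_{j+1}<1\}$
$$E[x_{j+1+n}-x_{j+1}\mid\mathcal F_{j+1}]\le J_n(x_{j+1})\Big(1-\frac{x_{j+1}}{x_{j+2}}\Big).$$

Now write $x=x_j$, $y=x_{j+1}$ and $g=g_n(x)$, all of which are $\mathcal F_j$-measurable. If $y>g$, then (5) is trivial. If $y\le g$, then $y<1$, and (2), the monotonicity of $J_n$ and (3) give
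$$E[x_{j+1+n}-x\mid\mathcal F_j]\le(y-x)\Big\{1+\frac{J_n(y)}{1-x}\Big\}\le(y-x)\Big\{1+\frac{1-g}{g-x}\Big\}=(1-x)\frac{y-x}{g-x}.$$
This proves (5). Taking $j=1$ and $n=k-2$ gives $E[x_k\mid\mathcal F_1]\le x_2/\eta$, where $\eta=g_{k-2}(0)$.

*Step 3: the value of $\eta$.* Put $y_1=0$ and $y_{j+1}=g_{k-1-j}(y_j)$ for $1\le j\le k-1$. Then $y_2=\eta$ and $y_1<\dots<y_k=1$. For $j\le k-2$, equations (3) and (4) give two expressions for $J_{k-1-j}(y_{j+1})$:
$$\frac{(1-y_j)(1-y_{j+1})}{y_{j+1}-y_j}=\frac{(1-y_{j+1})\,y_{j+2}}{y_{j+2}-y_{j+1}}.$$
This simplifies to $y_{j+2}(1-y_{j+1})=y_{j+1}(1-y_j)$. Hence
$$y_1=0,\qquad y_{j+1}=\frac{\eta}{1-y_j}\ \ (j<k),\qquad y_1,\dots,y_{k-1}<1=y_k.\tag{6}$$
At most one $\eta>0$ satisfies (6), because each $y_j$ with $j\ge2$ is strictly increasing in $\eta$ while the earlier terms stay below 1.

Let $\theta=\pi/(k+1)$ and consider
$$y_j=\frac{\sin(j-1)\theta}{2\cos\theta\,\sin j\theta},\qquad\text{for which}\qquad1-y_j=\frac{\sin(j+1)\theta}{2\cos\theta\,\sin j\theta}.$$
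This sequence satisfies (6) with $\eta=1/(4\cos^2\theta)$. So $\eta=1/c_k$. ∎

### 5.4 Proof of Theorem 1(a)

We may assume $m_0\ge1$. Since $\mathrm{FDR}_\infty=\mathrm{FDR}_{m+1}$ and $\Phi_{m+1}\le\Phi_\infty$, we may also assume $k<\infty$.

If $m_0=m$, then $\Gamma_k=1_{\{R_1>0\}}=\Gamma_1$, because $R_1=0$ stops the iteration. Lemma 1 then gives $\mathrm{FDR}_k\le\rho\le\Phi_k(\rho)$. So let $0<a<1$.

*The case $k\ge3$.* Work in $\mathcal M_{m_0}$. Put
$$\mathcal F_j=\sigma(R_1,\dots,R_j),\qquad W_j=W(L_j),\qquad x_j=\frac{L_j-\rho}{1-\rho},\qquad b=\frac{\rho}{1-\rho}.$$
Then $x_1=0$, and (1) reads $x_{j+1}=\min\{1,b/W_j\}>0$.

An atom $\{R_1=r_1,\dots,R_j=r_j\}$ of $\mathcal F_j$ fixes the levels $l_1\le\dots\le l_{j+1}$. It equals the event $\{R(l_1)=r_1,\dots,R(l_j)=r_j\}$, so Lemma 2 applies on it with $\lambda=l_j$ and $\lambda'=l_{j+1}$ whenever $l_j<1$. On $\{x_{j+1}<1\}$ we therefore have
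$$E\Big[\frac{x_{j+1}}{x_{j+2}}\ \Big|\ \mathcal F_j\Big]\ge E\Big[\frac{W_{j+1}}{W_j}\ \Big|\ \mathcal F_j\Big]\ge\frac{1-L_{j+1}}{1-L_j}=\frac{1-x_{j+1}}{1-x_j},$$
which is (2).

Now use Lemma 3, together with $x_k\le1$ and $W_1\le W(0)=(1-a)/a$:
$$E[1-x_k\mid\mathcal F_1]\ge\Big(1-\frac{c_kb}{W_1}\Big)_+\ge\frac{W_1-c_kb}{W(0)}.$$
Lemma 2 with $\lambda=0$ gives $E[W_1]\ge(1-\rho)W(0)$. Since $1-L_k=(1-\rho)(1-x_k)$,
$$E_{m_0}[1-L_k]\ge(1-\rho)^2-\frac{c_k\rho a}{1-a}.$$
By Lemma 1 and $L_k\le1$,
$$\mathrm{FDR}_k\le\min\big\{\,1-a,\ \ \rho\,[\,c_ka+(2-\rho)(1-a)\,]\,\big\}.$$
The first term decreases in $a$. The second increases in $a$, because $c_k\ge2$. The two are equal when $(1-a)(1-\rho)^2=c_k\rho a$, that is, when $1-a=\Phi_k(\rho)$. So the minimum is at most $\Phi_k(\rho)$.

*The case $k=2$.* We use a recursion on the number of nulls, as Heesen and Janssen (2015) do for the expected number of false rejections of BH. In $\mathcal M_n$, let $V=R_1-(m-n)$ be the number of uniforms rejected at the first step. We claim that
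$$nL_2\le\rho m+m(L_2-\rho)\frac{V}{\max(R_1,1)}.\tag{7}$$
If $R_1\le(1-\rho)m$, then $L_2(m-R_1)=\rho m$, and (7) is an equality. Otherwise $L_2=1$, and (7) follows from
$$\frac V{R_1}=1-\frac{m-n}{R_1}\ge1-\frac{m-n}{(1-\rho)m}.$$

Setting one uniform $p_i$ to zero turns $\mathcal M_n$ into $\mathcal M_{n-1}$. Since $L_2$ is a function of $R_1$, fact (F2) gives, for $n\ge2$,
$$E_n\Big[(L_2-\rho)\frac{1_{\{i\text{ rejected at step }1\}}}{\max(R_1,1)}\Big]=\frac\rho m\,E_{n-1}[L_2-\rho].$$
Put $u_n=nE_n[L_2]\le n$ and $u_0=0$. Taking expectations in (7),
$$u_n\le\rho m+\rho u_{n-1}-\rho^2(n-1)\le\rho m+\rho(1-\rho)u_{n-1}.$$
By induction, $u_n\le\rho m/(1-\rho+\rho^2)=m\Phi_2(\rho)$. Lemma 1 gives $\mathrm{FDR}_2\le u_{m_0}/m\le\Phi_2(\rho)$. ∎

### 5.5 Proof of Theorem 2

Let $V(t)$ be the number of null p-values that are at most $t$. Indicators at distance $n$ have covariance at most $\alpha(n)$, so $\mathrm{Var}\{V(t)/m\}\to0$. As $V$ is monotone and the limit is continuous,
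$$\epsilon_m=|m_1/m-a|+\sup_{0\le t\le1}|V(t)/m-(1-a)t|\to0\quad\text{in probability}.$$

*The levels.* For any $\lambda$, the fraction $r=R(\lambda)/m$ satisfies $r\le a+(1-a)\lambda r+\epsilon_m$. Hence
$$r\le r^*(\lambda)+\epsilon_m/a,\qquad r^*(\lambda)=\frac{a}{1-(1-a)\lambda}.$$
The map $r\mapsto\min\{1,\rho/(1-r)\}$ is nondecreasing and $(1/\rho)$-Lipschitz on $[0,1]$, and it sends $r^*(\lambda)$ to $\phi(\lambda)$. Therefore, for all $j$,
$$L_{j+1}\le\phi(L_j)+\epsilon_m/(a\rho).\tag{8}$$
Since $\phi$ is continuous and nondecreasing, $L_k\le\ell_k+o_P(1)$ for finite $k$.

For $k=\infty$, the fixed points of $\phi$ below 1 solve $(\lambda-\rho)(1-\lambda)=\rho a/(1-a)$. If $1-a<\Phi_\infty(\rho)$, there are none and $\ell_\infty=1$. If $1-a>\Phi_\infty(\rho)$, there are two, $\ell_\infty$ is the smaller, and $\phi(\lambda)<\lambda$ strictly between them. For any such $\lambda$, (8) shows that with probability tending to 1 all the $L_j$ are at most $\lambda$. In both cases $L_\infty\le\ell_\infty+o_P(1)$.

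In case (b), once $m_1/m\ge a/2$, every step rejects all the non-nulls. The argument for (8) then also gives $L_{j+1}\ge\phi(L_j)-\epsilon_m/(a\rho)$. Thus $L_k\to\ell_k$ in probability. This includes $k=\infty$, because $L_\infty\ge L_j$ for all $j$.

*The FDR.* When $R_1>0$,
$$|\Gamma_k-(1-a)L_k|\le\epsilon_m\,m/R_1.\tag{9}$$
In case (b) we have $R_1/m\ge a/2$ for large $m$, so $\mathrm{FDR}_k\to(1-a)\ell_k$ by bounded convergence. If $a<1-\rho$, then
$$(1-a)\ell_k\ge(1-a)\ell_2=\min\Big\{1-a,\ \rho(1-a)+\frac{\rho a}{1-\rho}\Big\}>\rho.$$
This proves (b).

Next assume the condition on $F$ in (a). By the same variance bound, with probability tending to 1 the fraction of all p-values at most $t$ exceeds $t/\rho$. On that event $R_1/m\ge t/\rho$, so (9) gives $\limsup\mathrm{FDR}_k\le(1-a)\ell_k$.

Under PRDS we use the following inequality of Blanchard and Roquain (2008). If a number of rejections $R$ is nonincreasing in each p-value, then $E[1_{\{p_i\le cR,\ R>0\}}/R]\le c$ for every true null $i$ and every $c>0$. Taking $R=R_k$ and $c=\lambda/m$ gives
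$$\mathrm{FDR}_k\le\lambda m_0/m+\Pr(L_k>\lambda).$$
Let $m\to\infty$ and then $\lambda\downarrow\ell_k$ to reach the same bound.

Finally, applying (b) to independent p-values and using Theorem 1(a) shows that $(1-a)\ell_k\le\Phi_k(\rho)$. ∎

### 5.6 Proof of Theorem 1(b)

Take independent p-values, uniform on $[0,1]$ under the null and uniform on $[0,\rho a/2]$ otherwise, with $m_1/m\to a$.

For finite $k$, choose $1-a=\Phi_k(\rho)$, so that $\rho a/(1-a)=(1-\rho)^2/c_k$. The numbers $(\ell_j-\rho)/(1-\rho)$ then follow the recursion (6) with $\eta=1/c_k$. Hence $\ell_k=1$, and Theorem 2(b) gives $\mathrm{FDR}_k\to\Phi_k(\rho)$.

For $k=\infty$, every $a\in(0,1)$ with $1-a<\Phi_\infty(\rho)$ gives $\ell_\infty=1$, and so $\mathrm{FDR}_\infty\to1-a$. Let $1-a$ increase to $\Phi_\infty(\rho)$. ∎
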